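# The Memory Cost of Certified Error Bounds in Bayesian Sequential Learning for Regular Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Gorodetsky (2025) bound the learning error of an approximate method for Bayesian sequential learning (BSL) by a quantity that is computed recursively and is valid for every data sequence. We determine how far bounds with these two properties can be improved, measured by the memory they need. The setting is a regular inverse problem with $d$ parameters in a compact set, independent observations, a known horizon $n$, and a free step counter. Let $N_n$ be the least number of memory states with which a method can, with fixed positive probability, report a small error bound that is never false.

We prove matching lower and upper bounds on the exponent of $N_n$ under the total variation, Hellinger, and rescaled Wasserstein distances. If the score has an absolutely continuous component, then $N_n=n^{3d/2+o(1)}$. If the data enter through an integer statistic of rank $r$ and a generic Diophantine condition holds, then $N_n=n^{d/2+dr/(d+r)+o(1)}$. An arithmetic condition is unavoidable: for the exponential family whose statistic takes the values $0,1,\alpha$, we show that $N_n=n^{1+o(1)}\min_{p/q}(q+\sqrt n\,|\alpha-p/q|)$. In contrast, when the score has a bounded density, the total variation bound of Wang and Gorodetsky is informative only with exponentially many states.

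## 1 Introduction

A sequential method discards its data, so any guarantee of its accuracy must be assembled as the data pass. In BSL the exact posteriors satisfy $P_k=F_k(P_{k-1})$, where $F_k$ applies Bayes' rule to the observation $y_k$. A practical method keeps an approximation $Q_k$ of $Q_k^*=F_k(Q_{k-1})$, starting from $Q_0=P_0$. The distance between $Q_k$ and $Q_k^*$ is the *incremental approximation error*, and the distance between $Q_k$ and $P_k$ is the *learning error*.

Wang and Gorodetsky (2025, Question 3) ask for a bound on the learning error that does not involve the exact posteriors. Their second set of bounds provides one. For an inverse problem with likelihood $h$, its total variation (TV) form is $d_{TV}(P_k,Q_k)\le U_k^{WG}$, where $U_0^{WG}=0$ and
$$U_k^{WG}=\frac{\sup_x h(y_k,x)}{\int h(y_k,x)\,Q_{k-1}(dx)}\,U^{WG}_{k-1}+d_{TV}(Q_k,Q_k^*).\tag{1}$$
This bound is updated together with the method, and it holds for every data sequence. We call any bound with these two properties a *certificate*.

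The certificate (1) looks improvable in two ways. Its coefficients grow exponentially, and it adds the incremental errors in absolute value, although the actual errors may largely cancel. With unlimited memory one could store the data and report the exact learning error. The meaningful measure of a certificate is therefore the memory at which it becomes informative. This leads to three questions.

**QUESTION 1 (cancellation):** Can a certificate benefit from cancellation among the errors made at different steps?

**QUESTION 2 (optimal memory):** How much memory does the best certificate need, when it is designed jointly with the learning method?

**QUESTION 3 (dependence on the model):** Is the answer determined by the number of parameters?

### 1.1 Contributions

We answer these questions for regular inverse problems (Assumption IP.R).

1. **(Certified errors do not cancel)** Theorem 3 shows that whenever a method certifies a small learning error, its states represent the running sum of scores with rounding errors that are small *in total absolute value*.

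2. **(Exact memory exponents)** Theorem 4 places the optimal number of states between $n^{d-o(1)}$ and $n^{3d/2+o(1)}$. The exponent is $3d/2$ for scores with an absolutely continuous component. It is $d/2+dr/(d+r)$ for an integer statistic of rank $r$ under a Diophantine condition. For Fisher's linkage model, for example, it is $7/6$.

3. **(Arithmetic dependence)** Theorem 5 treats a one-parameter exponential family on three outcomes without any Diophantine assumption. The upper and lower memory exponents are explicit functions of an irrationality exponent.

4. **(Distance of the existing bound from optimality)** Proposition 6 shows that (1) needs $\Omega(n)$ bits when the score has a bounded density. The optimal certificate needs $(3d/2+o(1))\log_2 n$ bits.

### 1.2 Related work

#### 1.2.1 Error analysis of sequential approximations

The bounds of Wang and Gorodetsky (2025) rest on Lipschitz estimates for Bayes' rule that extend those of Sprungk (2020). Lee, Choi and Chae (2025) and Lee et al. (2026) prove Bernstein–von Mises theorems for sequentially approximated posteriors. Ohn (2026) converts tracking accuracy into predictive regret. These three works give guarantees in probability or expectation under a sampling model, which is a different requirement from certification.

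#### 1.2.2 Inference with limited memory

Hayashi and Tan (2018) show that approximate sufficient statistics need $(d/2)\log n$ bits to leading order when the encoder sees the whole sample. Work on one-pass inference includes the coin problem (Braverman, Garg and Woodruff, 2020; Braverman, Garg and Zamir, 2021) and mean estimation with few states (Wu, Wang and Deng, 2026). Berg, Ordentlich and Shayevitz (2023) give a survey. In these problems the algorithm may err without warning. Feng and Meng (2026) contrast mean-square accuracy with accuracy on every history for a sliding-window predictor.

The closest lower bounds concern deterministic approximate counting (Ajtai et al., 2022; Y. Wang, 2025). We borrow from them the idea of labelling a state by the range of sums that reach it. Their algorithms count integers and must answer on every input. Ours may decline on most inputs, and the part of our exponent above $d$ comes from scales finer than one count.

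Our upper bounds use Le Cam's one-step estimator (van der Vaart, 1998, Chapter 5). Small branching programs that are safe on every input and accurate on most also appear in the sandwiching construction of Meka and Zuckerman (2013). We know of no earlier determination of the memory needed to certify a posterior.

### 1.3 Organization of the paper

Section 2 defines the problem, and Section 3 states the results. Section 4 discusses them, Section 5 applies them to specific models, and Section 6 concludes. The main proofs are in the appendices.

## 2 Background

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or operator norm, $\mathbb B(w,\rho)$ for a closed ball, and $\mathbb B(\rho)=\mathbb B(0,\rho)$. Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the method. The notation $u\lesssim v$ means $u\le C(\log n)^Cv$ for all large $n$.

The Hellinger distance is normalized by $d_H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$. Throughout, $\mathrm{dist}_n$ is any one of
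$$d_{TV},\qquad d_H,\qquad \sqrt n\,W_1 .$$
The factor $\sqrt n$ puts the $1$-Wasserstein distance on the scale of the posterior.

### 2.2 Problem statement

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. The prior $P_0$ has a continuous positive density on $\mathcal X$. Given $X=x$, the observations $Y_1,Y_2,\dots$ are independent, with density $h(\cdot,x)>0$ relative to a $\sigma$-finite measure on a space $\mathcal Y$. We write $\mathbb P_x$ for their law and $\mathbb P=\int\mathbb P_x\,P_0(dx)$. Put
$$\ell=\log h,\qquad L_k(x)=\sum_{i\le k}\ell(y_i,x),\qquad P_k(dx)\propto e^{L_k(x)}P_0(dx).$$
Under $\mathbb P_x$, the scores are $\xi_k=\nabla\ell(Y_k,x)$, their sums are $\Xi_k=\xi_1+\dots+\xi_k$, and $\mathcal I(x)=\mathbb E_x\xi_1\xi_1^\top$ is the Fisher information.

### 2.3 Definitions

**Definition 1 (Certified method).** A method with horizon $n$ and $N$ states consists of a set $\mathcal S$ of size $N$, an initial state $S_0$, and measurable updates $S_k=\hat F_k(S_{k-1},y_k)$. It outputs a probability measure $Q_n$ on $\mathbb R^d$ and a number $U_n\in[0,\infty]$, both functions of $S_n$. It is *certified* if
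$$\mathrm{dist}_n(P_n,Q_n)\le U_n\qquad\text{for every }y_{1:n}\in\mathcal Y^n .$$

The updates may depend on $k$, $n$ and the model, and their computational cost is unrestricted. The state holds everything carried between steps, both for the approximation and for its bound. A finite-precision implementation of (1) that rounds upward is a certified method. So is such an implementation of any recursive improvement of (1).

**Definition 2 (Memory cost of certification).** Fix $\delta\in(0,1/2)$ and $\kappa\in(0,1)$. Let $N_n$ be the least number of states of a certified method with $\mathbb P(U_n\le\delta)\ge\kappa$.

Randomization does not reduce $N_n$: if a method is certified for every random seed, one can fix a favourable seed.

## 3 Main results

### 3.1 Assumptions

**Assumption IP.R (Regular model).** The following conditions hold.

- Each $\ell(y,\cdot)$ is $C^3$ near $\mathcal X$, with second and third derivatives bounded on $\mathcal X$ uniformly in $y$.
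- The envelope $G(y)=\sup_{x\in\mathcal X}|\nabla\ell(y,x)|$ satisfies $\sup_x\mathbb E_xe^{cG^2}<\infty$ for some $c>0$.
- Distinct parameters give distinct laws, and $\mathcal I(x)$ is positive definite on $\mathcal X$.

The next two assumptions describe continuous and discrete data.

**Assumption IP.C (Continuous score).** For almost every $x$, the law of some $\Xi_m$ under $\mathbb P_x$ has a nonzero absolutely continuous component.

**Assumption IP.L (Generic lattice score of rank $r$).** There are a statistic $\phi:\mathcal Y\to\mathbb Z^r$, with finitely many values and nonsingular covariance, and $d\times r$ matrices $M(x)$ such that
$$\nabla\ell(y,x)=M(x)\big(\phi(y)-\mathbb E_x\phi\big).\tag{2}$$
Moreover, for almost every $x$ and every $\varepsilon>0$ there is $c>0$ with
$$|M(x)v|\ge c\,|v|^{1-r/d-\varepsilon}\qquad\text{for all }v\in\mathbb Z^r\setminus\{0\}.\tag{3}$$

Every regular model on $\{0,\dots,r\}$ satisfies (2), with $\phi$ the vector of indicators of $1,\dots,r$. Under IP.R and (2), the matrix $M(x)$ has rank $d$, so $r\ge d$. Condition (3) is automatic when $r=d$. Section 5 verifies it in other cases.

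### 3.2 Absence of cancellation

**Theorem 3.** Suppose IP.R holds, and let $x$ be an interior point of $\mathcal X$. Consider any certified methods with horizons $n\to\infty$. There are maps $c_k:\mathcal S\to\mathbb R^d$, $0\le k\le n$, such that, outside an event of $\mathbb P_x$-probability $o(1)$,
$$U_n\le\delta\quad\Longrightarrow\quad\sum_{k=1}^n\big|c_k(S_k)-c_{k-1}(S_{k-1})-\xi_k\big|\le C\sqrt n\log n .\tag{4}$$

*Proof.* See Appendix B. ∎

An error of order $\sqrt n$ in the sum of scores moves the posterior by about one standard deviation. Centered independent rounding errors could therefore have nearly constant size. By (4), those of a certified method must average $n^{-1/2}$, up to a logarithm. This is the precision that the triangle inequality demands.

### 3.3 The memory cost of certification

**Theorem 4.** Suppose IP.R holds. For each of the three distances, each $\delta\in(0,1/2)$ and each $\kappa\in(0,1)$:

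1. $n^{d-o(1)}\le N_n\le n^{3d/2+o(1)}$.
2. Under IP.C, $\;N_n=n^{3d/2+o(1)}$.
3. Under IP.L, $\;N_n=n^{\frac d2+\frac{dr}{d+r}+o(1)}$.

*Proof.* See Appendix C for the lower bounds and Appendix D for the upper bounds. ∎

The exponent in part 3 equals $d$ when $r=d$, and it increases to $3d/2$ as $r\to\infty$.

### 3.4 Dependence on arithmetic

For $\alpha\in\mathbb R$, consider the following regular model on a compact interval:
$$\big(h(0,x),\,h(1,x),\,h(2,x)\big)\propto\big(1,\;e^{x},\;e^{\alpha x}\big).\tag{5}$$
It satisfies (2) with $r=2$ and $M=(1,\alpha)$. For $T\ge1$ define
$$D_\alpha(T)=\min_{p\in\mathbb Z,\ q\in\mathbb Z_{\ge1}}\big(q+T\,|\alpha-p/q|\big).$$
The irrationality exponent $\mu\in[2,\infty]$ of an irrational $\alpha$ is the supremum of those $t$ for which $|\alpha-p/q|<q^{-t}$ has infinitely many solutions.

**Theorem 5.** For the model (5) and every real $\alpha$,
$$N_n=n^{1+o(1)}D_\alpha(\sqrt n).$$
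If $\alpha$ is irrational, then
$$\liminf_{n\to\infty}\frac{\log N_n}{\log n}=1+\frac1{2\mu+2},\qquad \limsup_{n\to\infty}\frac{\log N_n}{\log n}=1+\frac{\mu-1}{4\mu-2}.\tag{6}$$
For $\mu=\infty$ these values are $1$ and $5/4$.

*Proof.* See Appendices C.3, D.3 and E.1. ∎

Thus the exponent is $1$ for rational $\alpha$, it is $7/6$ when $\mu=2$, and otherwise it does not exist. In particular, (3) cannot be dropped from either half of Theorem 4(3).

### 3.5 The memory cost of the existing certificate

**Proposition 6.** Suppose IP.R holds and $\xi_1$ has a bounded density under $\mathbb P_x$ for almost every $x$. For each horizon $n$, let $Q_k$ be probability measures on $\mathcal X$ determined measurably by $y_{1:k}$. Suppose $Q_1$ takes at most $N_n'$ values. If $\mathbb P(U_n^{WG}\le\delta)\ge\kappa$ for all large $n$, then $N'_n\ge e^{cn}$ for some $c>0$ and all large $n$.

*Proof.* See Appendix E.2. ∎

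This holds even when (1) is evaluated exactly and its storage is not counted.

## 4 Discussion

### 4.1 Interpretation of the exponent

By Theorem 3, the rounding error over $B$ consecutive steps is typically at most about $B/\sqrt n$. Under IP.L, a sum of $B$ scores has about $B^{r/2}$ typical values in a ball of radius $\sqrt B$. Their spacing is about $B^{1/2-r/(2d)}$.

The error and the spacing agree at $B=n^{d/(d+r)}$, where both equal $n^{-(r-d)/(2(d+r))}$. The state must resolve a region of volume $n^d$ at this spacing. This gives the exponent
$$d+\frac{d(r-d)}{2(d+r)}=\frac d2+\frac{dr}{d+r}.$$

### 4.2 Accuracy without a certificate

The part of the exponent above $d$ is caused by certification. In Appendix D, replace the counter by one that rounds each score randomly and without bias to a grid of mesh $n^{-\varepsilon}$. By Hoeffding's inequality it meets the required tolerance with probability tending to one. The resulting method uses $n^{d+O(\varepsilon)}$ states and has learning error at most $\delta$ with probability at least $\kappa$.

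Hence, under IP.C or under IP.L with $r>d$, there is a polynomial range of memory sizes in which accurate learning is possible but cannot be certified.

### 4.3 Scope

The results determine exponents for fixed $d$, $\delta$ and $\kappa$. They do not determine the subpolynomial factors. The lower bounds require a certificate at the final step only, so they also apply to methods that certify every step. The upper bounds use the known horizon. For regular models outside IP.C, IP.L and (5), we obtain only the range in Theorem 4(1). State estimation is not treated.

## 5 Application examples

**Corollary 7.**

1. For $Y=AX+\eta$, with $A$ injective and $\eta$ a nondegenerate Gaussian vector, $N_n=n^{3d/2+o(1)}$.
2. Let $h(j,x)\propto e^{t_j\cdot x}$ on $\{0,\dots,r\}$, with $t_0=0$ and $r\ge d$. For Lebesgue almost every $(t_1,\dots,t_r)$, we have $N_n=n^{d/2+dr/(d+r)+o(1)}$.
3. Let $d=1$, and consider a regular, real-analytic model on $\{0,\dots,r\}$. Suppose the derivatives of the $r$ functions $\log(h(j,\cdot)/h(0,\cdot))$ are linearly independent over $\mathbb R$. Then
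$$N_n=n^{\frac32-\frac1{r+1}+o(1)}.$$

*Proof.* In part 1 the Hessian of $\ell$ is constant and the score is a nondegenerate Gaussian vector, so IP.R and IP.C hold.

In part 2, $M=(t_1,\dots,t_r)$ has rank $d$ almost everywhere, which gives IP.R. Within a bounded set of matrices, the inequality $|Mv|\le|v|^{1-r/d-\varepsilon}$ holds on a set of measure $O(|v|^{-r-d\varepsilon})$. These measures are summable over $v$, so the Borel–Cantelli lemma gives (3).

For part 3 with $r\ge2$ we use a theorem of Kleinbock and Margulis (1998). Suppose $1,f_1,\dots,f_{r-1}$ are real-analytic and linearly independent on an interval. Then, for almost every $x$ and every $\varepsilon>0$, only finitely many $v\in\mathbb Z^r$ satisfy $|v_0+\sum_jv_jf_j(x)|\le|v|^{1-r-\varepsilon}$. The entries of $M(x)$ are the derivatives in the statement. Dividing them by the first entry, away from its isolated zeros, gives (3). ∎

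Two classical genetic models illustrate the result, with $x$ in a compact subinterval of $(0,1)$. Both have one parameter and three outcomes.

| Model | Probabilities | Rank $r$ | $N_n$ |
|---|---|---|---|
| Hardy–Weinberg | $x^2,\ 2x(1-x),\ (1-x)^2$ | $1$ | $n^{1+o(1)}$ |
| Fisher's linkage | $(2+x)/4,\ (1-x)/2,\ x/4$ | $2$ | $n^{7/6+o(1)}$ |

In the first model, $\phi$ is the allele count. In the second, the three scores have distinct poles and are therefore linearly independent.

## 6 Conclusions

For regular models whose score has a bounded density, the computable TV bound of Wang and Gorodetsky can be improved from a memory requirement of $\Omega(n)$ bits to $(3d/2+o(1))\log_2n$ bits, and no further. Its exponentially growing coefficients can be avoided. The addition of errors in absolute value cannot, in the sense of Theorem 3. For discrete data, exact integer arithmetic can make rounding infrequent, and the resulting saving depends on the Diophantine properties of the score.

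## Appendix A. Preliminaries

We assume IP.R throughout the appendices.

**(F1) Smoothness.** The bound $h(y,x)\le h(y,x')e^{G(y)|x-x'|}$ permits differentiation under the integral sign. Hence $\mathbb E_x\xi_1=0$ and $\mathbb E_x\nabla^2\ell(Y,x)=-\mathcal I(x)$. Also, $x\mapsto\mathbb E_xf$ is Lipschitz, uniformly over $|f|\le C(1+G)$.

It follows that $\mathcal I$ and $\mathrm{KL}(x,z)=\mathbb E_x[\ell(Y,x)-\ell(Y,z)]$ are Lipschitz. Taylor expansion, identifiability and compactness give $c|x-z|^2\le \mathrm{KL}(x,z)\le C|x-z|^2$.

Fix $\lambda,\rho_0,\gamma_0>0$ such that:

- $\mathcal I(x)\succeq\lambda\,\mathrm{Id}$ on $\mathcal X$;
- $|\nabla^2\ell(y,x)-\nabla^2\ell(y,z)|\le\lambda/4$ when $|x-z|\le\rho_0$;
- $\mathrm{KL}(x,z)\ge2\gamma_0$ when $|x-z|\ge\rho_0$.

Under (2), the matrix $M(x)=\mathrm{Cov}_x(\xi_1,\phi)\mathrm{Cov}_x(\phi)^{-1}$ is Lipschitz in $x$. Its $d$ singular values are bounded below, because $\mathcal I=M\,\mathrm{Cov}(\phi)M^\top$.

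**(F2) Concentration.** Let $|f|\le C(1+G)$. By the sub-Gaussian Hoeffding inequality, a sum of $B$ independent copies of $f(Y)$ is within $\sqrt B\log n$ of its mean, except with probability $Ce^{-c\log^2n}$. This allows union bounds over polynomially many sums.

**(F3) Anti-concentration** (Esseen, 1968). Let $\Sigma_B$ be a sum of $B$ independent copies of a vector in $\mathbb R^m$ with nonsingular covariance. Then $\sup_w\Pr(|\Sigma_B-w|\le\rho)\le C(1+\rho)^mB^{-m/2}$.

**(F4) Contraction.** For interior $x$, we have $P_n(\mathbb B(x,\log n/\sqrt n))\to1$ in $\mathbb P_x$-probability. This follows from the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1, with Lemmas 7.6 and 10.6).

**(F5) Dirichlet's theorem** (Cassels, 1957). For $\alpha\in\mathbb R$ and $H\ge1$ there are integers $p$ and $1\le q\le H$ with $|q\alpha-p|\le1/H$. In particular, $1\le D_\alpha(T)\le2\sqrt T$.

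**(F6) Minkowski's second theorem** (Cassels, 1957). The successive minima of $\mathbb Z^r$ with respect to a symmetric convex body $\mathcal K$ satisfy $\lambda_1\cdots\lambda_r\,\mathrm{vol}(\mathcal K)\le2^r$. Rounding coordinates relative to $r$ independent lattice vectors in $\lambda_r\mathcal K$ also gives $\mathbb Z^r+r\lambda_r\mathcal K=\mathbb R^r$.

## Appendix B. Proof of Theorem 3

For a step $k$ and a state $s$, let
$$A_k(s,x)=\{\nabla L_k(x):\ y_{1:k}\text{ leads to }S_k=s\}.$$
Let $c_k(s)$ be the coordinatewise supremum of this set if it is nonempty and bounded, and zero otherwise. Appending $Y_k$ to any sequence that leads to $S_{k-1}$ gives a sequence that leads to $S_k$. Therefore
$$A_{k-1}(S_{k-1},x)+\xi_k\subset A_k(S_k,x).\tag{7}$$

Put $\rho_n=\log n/\sqrt n$. Fix $\gamma>0$ with $\gamma<1-2\delta$ and $\sqrt\gamma<1-4\delta^2$. By (F4), it suffices to work on the event
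$$\mathcal E=\{U_n\le\delta,\ \ P_n(\mathbb B(x,\rho_n))\ge1-\gamma\}.$$

Let $y'_{1:n}$ be any sequence with the same final state, with posterior $P_n'$ and log-likelihood $L_n'$. It produces the same $Q_n$ and $U_n$, so $\mathrm{dist}_n(P_n,P_n')\le2\delta$. The mass $b=P_n'(\mathbb B(x,2\rho_n))$ is then bounded below by a positive constant:

- for TV, $b\ge1-\gamma-2\delta$;
- for Hellinger, Cauchy–Schwarz on the ball and on its complement gives $1-4\delta^2\le\sqrt b+\sqrt\gamma$;
- for Wasserstein, Markov's inequality under an optimal coupling gives $b\ge1-\gamma-1/\log n$.

Let $g=\nabla L_n'(x)$, and suppose $g\neq0$. For large $n$ the ball $\mathbb B(x,3\rho_n)$ lies in $\mathcal X$, and on it $|\nabla L_n'-g|\le C\sqrt n\log n$. Translating a point of $\mathbb B(x,2\rho_n)$ by $g/(|g|\sqrt n)$ thus increases $L_n'$ by at least $|g|/\sqrt n-C\log n$. The translated ball has posterior mass at most one, so
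$$c\,b\,\exp\big(|g|/\sqrt n-C\log n\big)\le1 .$$
Since $y'_{1:n}$ was arbitrary, on $\mathcal E$ we have
$$A_n(S_n,x)\subset\mathbb B(C\sqrt n\log n).\tag{8}$$

By (7), all the sets $A_k(S_k,x)$ are then bounded. Also by (7), every coordinate of
$$e_k=c_k(S_k)-c_{k-1}(S_{k-1})-\xi_k$$
is nonnegative. Hence
$$\sum_k|e_k|\le\sum_k\|e_k\|_1=\|c_n(S_n)-\Xi_n\|_1\le C\sqrt n\log n,$$
where the last step uses (8) and $\Xi_n\in A_n(S_n,x)$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 A counting lemma

Put $\eta=\log^2n/\sqrt n$. A *ladder* at $x$ consists of integers $0=B_0<B_1<\dots<B_J\le n/2$ and compact sets $\mathcal T_j\subset\mathbb R^d$ such that $\mathcal T_0=\{0\}$ and $\mathbb P_x(\Xi_{B_j}\notin\mathcal T_j)\le n^{-2}$. For $1\le j\le J$ define
$$\pi_j=\sup_{w\in\mathbb R^d}\mathbb P_x\big(\Xi_{B_j-B_{j-1}}\in w-\mathcal T_{j-1}+\mathbb B(B_j\eta)\big).$$

**Lemma 8.** Let $W_n>0$. Suppose that for almost every $x$ and all large $n$ there is a ladder at $x$, with $J$ bounded in $n$, such that $\prod_j\pi_j\le1/W_n$. Then $N_n\ge n^{d/2-o(1)}W_n$.

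*Proof.* Take certified methods with $N_n$ states and $\mathbb P(U_n\le\delta)\ge\kappa$. Call a pair $(k,s)$ with $n/2<k\le n$ *good for $x$* if both of the following hold:

- $A_k(s,x)\subset\mathbb B(\sqrt n\log^2n)$;
- some sequence leading to $S_k=s$ has $\nabla^2L_k(x)\prec-(\lambda k/2)\,\mathrm{Id}$.

Let $\Gamma_n(x)$ be the number of good pairs. The first condition is closed in $x$ and the second is open, so $\Gamma_n$ is measurable.

*Step 1: a pair is good for few parameters.* Suppose $(k,s)$ is good for $x$ and $x'$, with $|x-x'|\le\rho_0$. Take a sequence witnessing the second condition at $x$. Its Hessian is at most $-(\lambda k/4)\mathrm{Id}$ on the segment from $x$ to $x'$. Thus
$$\tfrac{\lambda k}4|x-x'|\le|\nabla L_k(x)-\nabla L_k(x')|\le2\sqrt n\log^2n .$$
Cover $\mathcal X$ by finitely many sets of diameter at most $\rho_0$. It follows that each pair is good on a set of volume $\lesssim n^{-d/2}$. Therefore
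$$\int\Gamma_n\,dP_0\lesssim n^{1-d/2}N_n.\tag{9}$$

*Step 2: most steps follow a period of small errors.* Fix an interior $x$ that has ladders as in the hypothesis. Let $\mathcal E'$ be the part of $\mathcal E$ on which, for all $k\in(n/2,n]$ and all $j$,
$$|\Xi_n-\Xi_k|\le\sqrt n\log n,\qquad\nabla^2L_k(x)\prec-\tfrac{\lambda k}2\mathrm{Id},\qquad\Xi_k-\Xi_{k-B_j}\in\mathcal T_j .$$
Then $\mathbb P_x(\mathcal E')\ge\mathbb P_x(U_n\le\delta)-o(1)$. By (7) and (8), on $\mathcal E'$ every pair $(k,S_k)$ with $k>n/2$ is good.

Call such a step $k$ *calm* if $\sum_{k-B_j<i\le k}|e_i|\le B_j\eta$ for all $j\ge1$. Each $e_i$ belongs to at most $B_j$ windows of length $B_j$. By (4), on $\mathcal E'$ the condition for a given $j$ fails for at most $C\sqrt n\log n/\eta=Cn/\log n$ steps. So at least $n/4$ steps are calm.

*Step 3: a state is rarely reached at a calm step.* Fix $(k,s)$. Suppose that $\mathcal E'$ holds, $k$ is calm, and $S_k=s$. Summing the definition of $e_i$ over the last $B_j$ steps gives, for every $j\ge1$,
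$$\Xi_{k-B_{j-1}}-\Xi_{k-B_j}\in c_k(s)-c_{k-B_j}(S_{k-B_j})-\mathcal T_{j-1}+\mathbb B(B_j\eta).\tag{10}$$
The event (10) is determined by $Y_{1:k-B_{j-1}}$. Conditionally on $Y_{1:k-B_j}$, its probability is at most $\pi_j$. Successive conditioning gives
$$\mathbb P_x(\mathcal E',\ k\text{ calm},\ S_k=s)\le\prod_j\pi_j\le1/W_n .$$

The left side vanishes unless $(k,s)$ is good. Summing over all pairs gives $\frac n4\mathbb P_x(\mathcal E')\le\Gamma_n(x)/W_n$. Hence, for almost every $x$,
$$\liminf_{n}\Big[\frac{4\Gamma_n(x)}{nW_n}-\mathbb P_x(U_n\le\delta)\Big]\ge0 .$$
The bracket is at least $-1$, so Fatou's lemma yields $\int\Gamma_n\,dP_0\ge(\kappa-o(1))\,nW_n/4$. Comparison with (9) proves the lemma. ∎

### C.2 Lower bounds in Theorem 4

Fix a small $\varepsilon>0$ and put $g=\lfloor n^\varepsilon\rfloor$. Given $B_1$, set $B_j=gB_{j-1}$ for as long as $B_j\le n^{1-\varepsilon}$. Then $J$ is bounded and $B_J\ge n^{1-2\varepsilon}$. Take $\mathcal T_j=\mathbb B(\sqrt{B_j}\log n)$, which is allowed by (F2).

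For $j\ge2$ we have $B_j^2=gB_jB_{j-1}\le nB_{j-1}$, so $B_j\eta\lesssim\sqrt{B_{j-1}}$. By (F3),
$$\pi_j\lesssim g^{-d/2}\qquad(j\ge2).\tag{11}$$
The same estimate holds for any choice of sets $\mathcal T_j\subset\mathbb B(C\sqrt{B_j}\log n)$. Consequently
$$\prod_j\pi_j\lesssim\pi_1\,B_1^{d/2}\,n^{-d/2+d\varepsilon}.\tag{12}$$
When applying Lemma 8, we absorb logarithms and constants depending on $x$ into a further factor $n^\varepsilon$, and then let $\varepsilon\to0$.

*Part 1.* Take $B_1=1$ and use $\pi_1\le1$. This gives $N_n\ge n^{d-o(1)}$.

*Part 2.* Under IP.C, the law of some $\Xi_m$ is a mixture that gives weight $\theta>0$ to a law with bounded density. Take $B_1=\lceil\log^2n\rceil$. Apart from mass $(1-\theta)^{\lfloor B_1/m\rfloor}$, the law of $\Xi_{B_1}$ has a density with the same bound. Thus $\pi_1\lesssim n^{-d/2}$, and (12) gives $N_n\ge n^{3d/2-o(1)}$.

*Part 3.* Put $V=n^{d/(2(d+r))}$ and $B_1=\lceil V^2\rceil$. Then $B_1\eta\lesssim V^{1-r/d}$.

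By (F2), the sum $\sum_{i\le B_1}\phi(Y_i)$ lies in a fixed ball of radius $2V\log n$, except with probability smaller than any power of $n$. By (3), the images under $M(x)$ of the integer points of this ball are separated by $\gtrsim V^{1-r/d-\varepsilon}$. A ball of radius $B_1\eta$ therefore contains $\lesssim V^{d\varepsilon}$ of them. By (F3), each integer point has probability at most $CV^{-r}$.

Hence $\pi_1\lesssim V^{-r+d\varepsilon}$, and (12) becomes
$$\prod_j\pi_j\lesssim V^{d-r}n^{-d/2+2d\varepsilon}=n^{-dr/(d+r)+2d\varepsilon}.$$
Lemma 8 completes the proof. ∎

### C.3 Lower bound in Theorem 5

Write $D=D_\alpha(\sqrt n)\le2n^{1/4}$. Use the scales $B_j=g^{j-1}\le n^{1-\varepsilon}$, $j\ge1$, and the sets
$$\mathcal T_j=\big\{M(v-B_j\mathbb E_x\phi):\ v\in\mathbb Z^2,\ |v-B_j\mathbb E_x\phi|\le\sqrt{B_j}\log n\big\}.$$
By Lemma 8 it suffices to show that
$$\prod_j\pi_j\lesssim n^{-1/2+3\varepsilon}/D .\tag{13}$$
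If $D\le n^{2\varepsilon}$, this follows from (12). Assume from now on that $D>n^{2\varepsilon}$.

By (F5) there is a fraction $p/q$ with $q\le D/2$ such that $\beta=|\alpha-p/q|$ satisfies $\beta\le2/(qD)$. The definition of $D$ then forces $\beta\ge D/(2\sqrt n)$.

Consider $j\ge2$ with $B_j\le D^2/g$, and put $b=\sqrt{B_{j-1}}$. Then $B_j\le Db$, so $B_j\eta\lesssim\beta b$. We count the values of $\sum_{i\le B_j-B_{j-1}}\phi(Y_i)$ that lie within $\sqrt{B_j}\log n$ of the mean and realize the event defining $\pi_j$, for a fixed $w$.

Let $u=(u_1,u_2)$ be the difference of two such values. Then $|u|\lesssim D$, and there is $u'\in\mathbb Z^2$ with
$$|u'|\lesssim b,\qquad|Mu-Mu'|\lesssim\beta b .$$
Reducing modulo $q^{-1}\mathbb Z$ shows that $\beta u_2$ is within $\lesssim\beta b$ of a point of $q^{-1}\mathbb Z$. Since $\beta|u_2|+\beta b\lesssim1/q$, only $\lesssim1$ such points are relevant. There are therefore $\lesssim b$ choices of $u_2$. For each of them, $|u_1+\alpha u_2|\lesssim b$ leaves $\lesssim b$ choices of $u_1$.

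Each value has probability at most $C/B_j$ by (F3). Hence $\pi_j\lesssim b^2/B_j=1/g$ at these scales.

Let $B_*\ge D^2/g^2$ be the largest scale not exceeding $D^2/g$. Using (11) at the larger scales gives
$$\prod_j\pi_j\lesssim B_*^{-1}(B_*/B_J)^{1/2}\le n^{-1/2+2\varepsilon}/D,$$
which proves (13). ∎

## Appendix D. Proofs of the upper bounds

Fix a large integer $J$ and put
$$\varepsilon=\frac1{2J-1},\qquad\tau=n^{(1-\varepsilon)/2},\qquad R=n^{1/2+2\varepsilon}.$$
In exponents, $O(\varepsilon)$ hides a constant that depends only on the model. The upper bounds follow by letting $J\to\infty$.

### D.1 A deterministic Gaussian approximation

**Lemma 9.** Let $K$ be a compact subset of the interior of $\mathcal X$, and let $\zeta_n\to0$. Suppose that $a\in K$ and $y_{1:n}$ satisfy
$$|\nabla L_n(a)|\le\zeta_n\sqrt n,\qquad|\nabla^2L_n(a)+n\mathcal I(a)|\le\zeta_nn,$$
and that $L_n(z)-L_n(a)\le-\gamma_0n$ for all $z\in\mathcal X$ with $|z-a|\ge\rho_0$. Then
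$$\mathrm{dist}_n\big(P_n,\ \mathcal N(a,(n\mathcal I(a))^{-1})\big)\to0,$$
uniformly over such $a$ and $y_{1:n}$.

*Proof.* Use the variable $t=\sqrt n(z-a)$, and divide the posterior density by its value at $a$. By Taylor's theorem, the result differs from $e^{-t^\top\mathcal I(a)t/2}$ by $o(1)$, uniformly for bounded $t$.

For $|t|\le\rho_0\sqrt n$ it is at most $Ce^{|t|-\lambda|t|^2/4}$, by the choice of $\rho_0$. On the rest of its support, which has diameter $O(\sqrt n)$, it is at most $Ce^{-\gamma_0n}$. The difference therefore tends to zero in $L^1((1+|t|)dt)$. After normalization this controls $d_{TV}$ and $\sqrt nW_1$. Finally, $d_H^2\le d_{TV}$. ∎

### D.2 Reduction to counters

Let $a\in\mathcal X$, let $m\in[\tau,n]$ be an integer, and put $T=m/\tau$. A *counter* for $(a,m)$ is a finite-state procedure that reads $m$ observations. On every input it either aborts or returns a vector within $\tau$ of $\sum_{k\le m}\nabla\ell(y_k,a)$.

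A family of counters is *reliable* if, for almost every $x$, the $\mathbb P_x$-probability of aborting tends to zero uniformly over all $(a,m)$ with
$$|a-x|\le n^{2\varepsilon}/T.\tag{14}$$

**Lemma 10.** Let $J$ be large enough. If there is a reliable family of counters with at most $W$ states each, then $N_n\le n^{d/2+O(\varepsilon)}W$ for large $n$.

*Proof.* Choose a compact set $K$ in the interior of $\mathcal X$ whose interior has prior mass greater than $\kappa$. For $0\le i\le J$ put
$$n_i=\lceil\tau n^{i\varepsilon}\rceil,\qquad\sigma_i=n^{-\varepsilon\max(i,1)} .$$
Then $n_J=n$ and $n_i\sigma_{i-1}\le2\tau n^\varepsilon$. Fix also a finite net $\mathcal Z\subset\mathcal X$, whose mesh will be chosen in terms of the model alone.

*Construction.* The method stores an *anchor* on the grid $(\tau/n)\mathbb Z^d$. It aborts if an anchor falls outside $K$, if an observation has $G(y)>\log n$, or if a counter aborts. After an abort it outputs $Q_n=P_0$ and $U_n=\infty$.

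Stage $0$ uses the first $n_0$ observations. Take an $n^{-\varepsilon}$-net of $\mathcal X$ with $O(n^{d\varepsilon})$ points, and fix $z_0\in\mathcal X$. For each net point $z$ in turn, average $\ell(y,z)-\ell(y,z_0)$ over $\lceil n^{5\varepsilon}\rceil$ fresh observations, rounding the summands to multiples of $n^{-2\varepsilon}$. Retain only the largest average so far and its point. There are enough observations when $\varepsilon$ is small. Let $a_0$ be the grid point nearest to the winner.

Stage $i\in\{1,\dots,J\}$ reads the observations $n_{i-1}+1,\dots,n_i$ with anchor $a=a_{i-1}$, and does the following.

1. It runs the counter for $(a,n_i-n_{i-1})$. Call the output $\hat g$.
2. In parallel, it monitors the statistics $f$ given by the entries of $\nabla^2\ell(y,a)$ and by $\ell(y,z)-\ell(y,a)$ for $z\in\mathcal Z$. It cuts the stage into blocks of length between $n^{3\varepsilon}$ and $3n^{3\varepsilon}$. It averages each $f$ over each block, rounding the summands to multiples of $n^{-\varepsilon}$. It aborts unless every block average is within $n^{-7\varepsilon/8}$ of $\mathbb E_af$.
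3. It computes $\Delta=(n_i\mathcal I(a))^{-1}\hat g$ and aborts if $|\Delta|>n^{\varepsilon/8}\sigma_{i-1}$. Otherwise, $a_i$ is the grid point nearest to $a+\Delta$.

If no abort occurs, the output is $Q_n=\mathcal N(a_J,(n\mathcal I(a_J))^{-1})$ and $U_n=\delta$.

The anchor takes $n^{d/2+O(\varepsilon)}$ values, and the counter takes at most $W$. Stage $0$ and the block averages need $n^{O(\varepsilon)}$ states. This gives the stated number of states.

*The method is certified.* Consider any data sequence that causes no abort. The observations before stage $i$ contribute $O(n_in^{-\varepsilon})$ to the Hessian. The block tests therefore give
$$\nabla^2L_{n_i}(a_{i-1})=-n_i\mathcal I(a_{i-1})+O(n_in^{-7\varepsilon/8}).\tag{15}$$
Also $a_i-a_{i-1}=\Delta+O(\tau/n)=O(n^{\varepsilon/8}\sigma_{i-1})$. In the Taylor expansion of $\nabla L_{n_i}$ about $a_{i-1}$, the term $-n_i\mathcal I(a_{i-1})\Delta$ cancels $\hat g$. Hence
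$$|\nabla L_{n_i}(a_i)-\nabla L_{n_{i-1}}(a_{i-1})|\le C\big(\tau+n_in^{-3\varepsilon/4}\sigma_{i-1}+n_in^{\varepsilon/4}\sigma_{i-1}^2\big)\le C\tau n^{\varepsilon/4}.$$
Since $|\nabla L_{n_0}(a_0)|\le n_0\log n$, we obtain $|\nabla L_n(a_J)|=O(n^{1/2-\varepsilon/4})$. Together with (15) and $a_J-a_{J-1}=o(1)$, this gives the first two hypotheses of Lemma 9.

The observations before stage $J$ contribute $O(n^{1-\varepsilon}\log n)$ to any log-likelihood difference. So the tests of stage $J$ give
$$n^{-1}\big(L_n(z)-L_n(a_J)\big)=-\mathrm{KL}(a_J,z)+o(1)\qquad(z\in\mathcal Z).$$
The function $L_n/n$ has a bounded Hessian and a small gradient at $a_J$. Its Lipschitz constant is thus bounded in terms of the model, as is that of $\mathrm{KL}$. For a fine enough net $\mathcal Z$, the last display extends to all $z\in\mathcal X$ with error at most $\gamma_0$. This gives the third hypothesis.

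All these estimates are uniform in the data. By Lemma 9, $\mathrm{dist}_n(P_n,Q_n)\le\delta$ for large $n$.

*The method rarely aborts.* Let $x$ be an interior point of $K$ at which the counters are reliable. We show by induction that, with $\mathbb P_x$-probability tending to one, no stage aborts and $|a_i-x|\lesssim\sigma_i$ for $i<J$. By IP.R, we may assume that $G(Y_k)\le\log n$ for all $k\le n$.

By (F2), all averages in stage $0$ are within $O(n^{-2\varepsilon})$ of their means. The winner $z$ then has $\mathrm{KL}(x,z)=O(n^{-2\varepsilon})$. By (F1), $|a_0-x|\le C\sigma_0$.

Suppose now that $a=a_{i-1}$ satisfies $|a-x|\lesssim\sigma_{i-1}$. The observations of stage $i$ are independent of $a$, and (14) holds, so the counter succeeds with probability tending to one. By (F1) and (F2), every block average is within $\lesssim n^{-\varepsilon}$ of $\mathbb E_af$, so the tests pass.

We have $\mathbb E_x\nabla\ell(Y,a)=\mathcal I(a)(x-a)+O(|x-a|^2)$ and $n_{i-1}/n_i=O(n^{-\varepsilon})$. Therefore
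$$|a+\Delta-x|\lesssim n^{-\varepsilon}\sigma_{i-1}+\sigma_{i-1}^2+n_i^{-1/2}+\tau/n_i .$$
For $i<J$ we have $\sqrt{n_i}\le2\tau$, so the right side is $\lesssim\sigma_i$. For $i=J$ it is $\lesssim\sigma_{J-1}=n^{-(1-\varepsilon)/2}$. In both cases $|\Delta|\lesssim\sigma_{i-1}$ and $a_i\in K$, so the stage does not abort. Rounding to the grid adds only $O(\tau/n)=O(\sigma_i)$, which completes the induction.

By dominated convergence, $\mathbb P(U_n\le\delta)\ge\kappa$ for large $n$. ∎

### D.3 The counters

By (F1), (F2) and (14), all partial sums of the $\nabla\ell(Y_k,a)$ have norm at most $C\tau n^{2\varepsilon}+\sqrt n\log n=o(R)$, with probability tending to one.

**The rounding counter.** Round each score to the grid $(dT)^{-1}\mathbb Z^d$, keep the running sum, and abort if its norm exceeds $R$. The total error is at most $m/T=\tau$. This family is reliable and has $O((RT)^d)\le n^{d+O(\varepsilon)}$ states. Lemma 10 gives the upper bounds in Theorem 4(1) and (2).

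**The lattice counter.** Suppose (2) holds. Let $\Pi$ be the orthogonal projection onto $\ker M(a)$, and let $V\ge1$ be an integer. The counter stores $u\in\mathbb Z^r$, initially zero, and adds $\phi(y)$ to it at each observation. After $k$ observations write $z=u-k\,\mathbb E_a\phi$.

After every $V^2$ observations, the counter subtracts from $u$ a *correction* $v\in\mathbb Z^r$. It is chosen by any fixed rule among the vectors with
$$|\Pi(z-v)|\le n^\varepsilon V,\qquad|M(a)v|\le V^2/T.\tag{16}$$
The counter aborts if no such $v$ exists, or if at any time $|\Pi z|>n^{7\varepsilon}V$ or $|M(a)z|>R$. Its output is $M(a)z$.

Only the corrections introduce error, and their total contribution is at most $(m/V^2)(V^2/T)=\tau$. The singular values of $M(a)$ are bounded below, so the number of states is at most
$$C\,R^d\,(n^{7\varepsilon}V)^{r-d}.\tag{17}$$

With probability tending to one, the bound on $|M(a)z|$ is never violated. Moreover, by (F2), (14) and the first condition in (16), throughout every block
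$$|\Pi z|\le n^\varepsilon V+V\log n+Cn^{2\varepsilon}V^2/T.\tag{18}$$
It remains to choose $V$ so that (18) stays below $n^{7\varepsilon}V$ and corrections exist.

*Upper bound in Theorem 4(3).* Take $V=\lceil n^{4\varepsilon}T^{d/(d+r)}\rceil$. The right side of (18) is then $O(n^{6\varepsilon}V)$. Let $x$ satisfy (3), and consider
$$\mathcal K=\{w\in\mathbb R^r:\ |w|\le V,\ |M(x)w|\le V^{1-r/d}\}.$$
Its volume is at least $cV^{r-d}(V^{1-r/d})^d=c$. Condition (3), used with $\varepsilon/r$ in place of $\varepsilon$, gives $\lambda_1\ge cV^{-\varepsilon/r}$. By (F6) and $V\le n$, we have $r\lambda_r\le n^\varepsilon$ for large $n$.

Hence there is $v\in\mathbb Z^r$ with $\Pi z-v\in n^\varepsilon\mathcal K$. This gives the first condition in (16). Since $M(a)\Pi z=0$ and $M$ is Lipschitz,
$$|M(a)v|=|M(a)(\Pi z-v)|\le n^\varepsilon V^{1-r/d}+Cn^{3\varepsilon}V/T\le V^2/T .$$
So the family is reliable. The point $x$ is used only to show that a correction exists, and the counter does not need to know it.

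Since $T\le n^{(1+\varepsilon)/2}$, the bound (17) is at most $n^{dr/(d+r)+O(\varepsilon)}$. Lemma 10 completes the proof. ∎

*Upper bound in Theorem 5.* If $T\le n^{5\varepsilon}$, use the rounding counter, which then has $n^{1/2+O(\varepsilon)}$ states.

Otherwise use the lattice counter with $V=\lceil n^{2\varepsilon}D_\alpha(T)\rceil$. By (F5), $V/T\le Cn^{-\varepsilon/2}$. So (18) gives $|\Pi z|\le Cn^{3\varepsilon/2}V$.

Let $p/q$ attain $D_\alpha(T)$. Write $\Pi z=t(-\alpha,1)$, let $j$ be an integer nearest to $t/q$, and put $v=j(-p,q)$. Then
$$|Mv|\le(|t|+q)\,|\alpha-p/q|\le Cn^{3\varepsilon/2}V\,D_\alpha(T)/T\le V^2/T .$$
Since $v=jq(-\alpha,1)+(Mv,0)$, we also have $|\Pi(z-v)|\le Cq+|Mv|\le n^\varepsilon V$. Thus (16) holds and the family is reliable.

Finally, $D_\alpha(T)\le n^\varepsilon D_\alpha(\sqrt n)$. By (17) and Lemma 10, $N_n\le n^{1+O(\varepsilon)}D_\alpha(\sqrt n)$. ∎

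## Appendix E. Remaining proofs

### E.1 Proof of Equation (6)

Let $p_j/q_j$ be the convergents of $\alpha$, and put $\omega_j=\log q_{j+1}/\log q_j$. We use three standard facts (Cassels, 1957; Bugeaud, 2004):

- $1/(2q_jq_{j+1})<|\alpha-p_j/q_j|<1/(q_jq_{j+1})$;
- no fraction with a smaller denominator is closer to $\alpha$ than $p_j/q_j$;
- $\limsup_j\omega_j=\mu-1$.

Put $E_j=\max\{q_j,\ T/(q_jq_{j+1})\}$. Clearly $D_\alpha(T)\le2\min_jE_j$.

For the converse, let $q_j\le q<q_{j+1}$. If $q>q_{j+1}/2$, the first two facts give $q+T|\alpha-p/q|\ge E_{j+1}/2$. If $q\le q_{j+1}/2$, then $p/q$ either equals $p_j/q_j$ or differs from it by at least $2/(q_jq_{j+1})$. In both cases $q+T|\alpha-p/q|\ge E_j/2$.

So $D_\alpha(T)$ is within a factor $2$ of
$$E(T)=\min_jE_j=\begin{cases}q_j,& q_{j-1}q_j^2\le T\le q_j^2q_{j+1},\\[2pt] T/(q_jq_{j+1}),& q_j^2q_{j+1}\le T\le q_jq_{j+1}^2.\end{cases}$$
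The ratio $\log E(T)/\log T$ decreases to $1/(2+\omega_j)$ on the first interval. It increases to $\omega_j/(1+2\omega_j)$ on the second. Its lower and upper limits are therefore $1/(\mu+1)$ and $(\mu-1)/(2\mu-1)$. Substituting $T=\sqrt n$ gives (6). ∎

### E.2 Proof of Proposition 6

Fix an interior $x$ at which $\xi_1$ has a bounded density. Put $Z_i=\int h(Y_i,z)\,Q_{i-1}(dz)$. Since $Q_1^*=P_1$, the recursion (1) gives
$$U_n^{WG}\ge d_{TV}(P_1,Q_1)\ \prod_{i=2}^n\frac{\sup_zh(Y_i,z)}{h(Y_i,x)}\ \prod_{i=2}^n\frac{h(Y_i,x)}{Z_i}.$$

The factors of the first product are independent, identically distributed and at least one. They are not almost surely equal to one, by identifiability. So this product exceeds $e^{2cn}$ with probability tending to one, for some $c>0$.

The reciprocal of the second product has $\mathbb P_x$-expectation one, because each $Z_i$ is a probability density in $Y_i$. By Markov's inequality, the second product exceeds $e^{-cn}$ with probability tending to one. Thus, outside an event of probability $o(1)$, the inequality $U_n^{WG}\le\delta$ implies
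$$d_{TV}(P_1,Q_1)\le e^{-cn},\qquad G(Y_1)\le\log n.\tag{19}$$

Let $y,y'$ be two first observations that satisfy (19) with the same $Q_1$. Their posteriors are within $2e^{-cn}$ in TV, and both densities are at least $n^{-C}$ on $\mathcal X$. Let $f$ be the logarithm of the ratio of these densities. It has a bounded Hessian, and $\nabla f(x)=\nabla\ell(y,x)-\nabla\ell(y',x)$.

Put $\theta=\min\{1,|\nabla f(x)|\}$. On a ball of radius $c'\theta$ about $x$, the derivative of $f$ in the direction of $\nabla f(x)$ is at least $\theta/2$. Hence $|f|\ge c''\theta^2$ on at least half of that ball. The TV distance is therefore at least $n^{-C}\theta^{d+2}$, and so $\theta$ is exponentially small in $n$.

Thus (19) confines $\xi_1$ to at most $N_n'$ balls of exponentially small radius. Since $\xi_1$ has a bounded density,
$$\mathbb P_x(U_n^{WG}\le\delta)\le N_n'\,e^{-c(x)n}+o(1)$$
for some $c(x)>0$. If $\log N_n'=o(n)$ along a subsequence, dominated convergence gives $\mathbb P(U_n^{WG}\le\delta)\to0$ along it. This contradicts the hypothesis. ∎
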